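# A Hyperplane-Based Algorithm for Blind Unmixing of Sparse Mixtures at the Parametric Rate in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric methods for blind hyperspectral unmixing (HU) need neither pure pixels nor an abundance distribution, but their error bounds under noise do not vanish as the number of pixels $L$ grows. We show that sparsity removes this error floor. Suppose that the $N$ endmembers are linearly independent and that every pixel mixes at most $k$ of them, where $2\le k<N$. Suppose also that, for any two materials, some well-populated $k$-material mixture contains the first and not the second. The abundances are otherwise arbitrary. Under white Gaussian noise of any unknown level $\sigma$, we estimate the endmembers with error $O((\sigma+\sigma^{2k+2})/\sqrt L)$. For fixed $k$, the running time is linear in $L$, and both the time and the error constant are polynomial in the dimensions and conditioning parameters. When $N=k+1$ or $N\ge 2k+2$, the dependence on $\sigma$ and $L$ is minimax optimal. If any fixed fraction of the pixels may instead be fully mixed, no estimator converges at a polynomial rate.

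## I. Introduction

Blind HU seeks the spectra of the materials in a scene (the endmembers) from pixels that are noisy convex combinations of those spectra. The weights (the abundances) are unknown and spatially correlated, and there may be no pure pixels.

Craig's criterion [2] estimates the endmembers by the vertices of the smallest simplex enclosing the data. Without noise, it is exact above a purity threshold [3]. Lin, Chi, Wang and Chan [1] made this approach fast by estimating the $N$ bounding hyperplanes separately. They observed that real pixels contain few materials, typically at most five, so that many pixels lie on or near these hyperplanes. Their analysis is noiseless. Noise pushes the hyperplanes outward, and their HyperCSI algorithm pulls them back using an empirical factor of $0.9$.

Later guarantees under noise are mainly of two kinds. The first kind assumes no particular abundance distribution, but requires the noise in every pixel to be small. It includes the face-intersection algorithm of Ge and Zou [5] and the recent robustness theorem for Craig's criterion [4]; see [6] for a related facet-based method. These error bounds do not tend to zero with $L$. Indeed, under Gaussian noise, Craig's simplex grows without bound.

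The second kind averages out the noise. It assumes single-material, uniform or Dirichlet abundances [7]–[9], or many nearly pure pixels [10]. For a general distribution on a convex set, the support can be estimated only at a logarithmic rate [11].

The observation in [1] suggests a third possibility. *Can sparsity replace both pixel purity and knowledge of the abundance distribution, at an arbitrary noise level?*

We prove that it can. If a pixel has at most $k$ materials, then the product of any $k+1$ of the hyperplane equations vanishes at its noiseless value. This is a statement about moments of order $2k+2$, from which Gaussian noise can be removed. Under the independence and separation assumptions of Section II, we obtain the following results.

- An algorithm, polynomial-time for fixed $k$, has error $O((\sigma+\sigma^{2k+2})/\sqrt L)$. Deviations from the model add a term proportional to their average size (Theorem 1).
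- For $N=k+1$ or $N\ge 2k+2$, no estimator has a better dependence on $\sigma$ and $L$. At large $\sigma$, the number of pixels needed thus grows as $\sigma^{4k+4}$ (Theorem 2).
- With a fixed positive fraction of fully mixed pixels, the minimax error decays at best polylogarithmically (Theorem 3).
- For topic models with at most $k$ topics per document, $2k+2$ words per document suffice. For the values of $N$ above, $2k+1$ words do not (Corollary 1).

Several ingredients come from earlier work. Describing a union of subspaces by vanishing polynomials is the idea of generalized principal component analysis [12]. Debiased moment matrices estimate such polynomials consistently [13], and at the parametric rate for a fixed distribution [14]. Recovering vertices by intersecting faces, and the combinatorial form of our separation assumption, are due to Ge and Zou [5]. Slicing by random linear forms is standard in numerical algebraic geometry [16] and for face rings [17]. Our lower bounds use the moment-matching method [18], [19].

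These tools leave two obstacles. First, kernel estimation depends on the smallest nonzero eigenvalue of the moment matrix, which rare mixtures can make arbitrarily small. The robust subspace clustering method of [15] does not apply either, since it needs a direct-sum condition that fails when faces share an endmember. We locate the faces without any eigenvalue gap. Second, the lower bound requires two different simplices whose boundaries carry distributions with $2k+1$ matching moments. We construct them by rotating a simplex.

Section II gives the model, Section III the algorithm, and Section IV the lower bounds. Section V concludes. The longer proofs are in the Appendix.

We write $[N]=\{1,\dots,N\}$ and $\mathbf 1$ for the all-one vector. The norm $\|\cdot\|$ is the Euclidean norm for vectors and tensors, and the operator norm for matrices. The distance between two subspaces is the distance between their orthogonal projectors. The estimation error is
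$$\operatorname{err}(\hat A,A)=\min_\pi\max_i\|\hat a_{\pi(i)}-a_i\|,$$
where $\pi$ ranges over the permutations of $[N]$.

## II. Tensor Preliminaries and Signal Model

### A. Symmetric Tensors

Let $\mathsf S^q(V)$ be the space of symmetric tensors of order $q$ over a subspace $V\subseteq\mathbb R^N$, and let $\mathsf S^q=\mathsf S^q(\mathbb R^N)$. Juxtaposition denotes the symmetrized tensor product, so $x^q=x^{\otimes q}$. We identify $f\in\mathsf S^q$ with the form $f(x)=\langle f,x^q\rangle$. Thus $u_1\cdots u_q$ is the form $\prod_a\langle u_a,x\rangle$. For an index set $I$, put $u_I=\prod_{i\in I}u_i$.

The contraction $T\cdot g\in\mathsf S^{q-1}$ of $T\in\mathsf S^q$ with a vector $g$ is defined by $\langle T\cdot g,f\rangle=\langle T,gf\rangle$.

### B. Signal Model

We observe
$$y[n]=As[n]+r[n]+\sigma w[n]\in\mathbb R^M,\qquad n\in[L],\tag{1}$$
where $A=[a_1\cdots a_N]$ and the $w[n]$ are independent standard Gaussian vectors. The abundances $s[n]$ and model errors $r[n]$ are deterministic. Random ones that are independent of the noise are covered by conditioning. Throughout, $d=k+1$.

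**(A1)** $s[n]\succeq0$ and $\mathbf 1^Ts[n]=1$.

**(A2)** $M\ge N$, the singular values of $A$ lie in $[1/\kappa,\kappa]$, and $\|r[n]\|\le2\kappa$.

**(A3)** (Sparsity) Each $s[n]$ has at most $k$ nonzero entries, where $2\le k\le N-1$.

Put $\omega=L^{-1}\sum_n\|r[n]\|$. The exact model has $\omega=0$. The term $r[n]$ can absorb approximate sparsity or a few fully mixed pixels.

Fix $\lambda\in(0,1)$. Call a $k$-set $F\subseteq[N]$ *populated* if
$$\frac1L\sum_{n:\ \operatorname{supp}s[n]\subseteq F}f(s[n])^2\ \ge\ \lambda\|f\|^2\tag{2}$$
for every form $f$ of degree $d$ in the variables $(s_i)_{i\in F}$.

**(A4)** (Separation) For all $i\ne j$, some populated set contains $i$ and not $j$.

Condition (2) says that the pixels on a face do not concentrate on a hypersurface of degree $d$. For i.i.d. abundances, it holds for some $\lambda>0$, with probability tending to one, whenever the face has positive probability and carries a density. For uniform abundances on a uniformly random $k$-set, one can take $\lambda$ of order $N^{-k}$. Pixels outside the populated faces need only satisfy (A1) and (A3).

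No purity is required. For example, let $N=3$ and $k=2$, and let the pixels fill three short segments around the edge midpoints. Then (A4) holds, while Craig's triangle has about one quarter of the true area.

Some separation is necessary. If material $i$ never occurs without material $j$, then $a_i$ can be moved slightly toward $a_j$ without changing the data or the supports.

## III. Hyperplane-Product-Based Unmixing Algorithm

The algorithm first estimates the noiseless moments. From them it forms a tensor subspace that nearly contains the tensor powers of the populated faces and is nearly orthogonal to all products of $d$ distinct hyperplanes. A one-dimensional search then finds the faces. Their intersections give rough endmembers, and least squares refines the hyperplanes.

The inputs include $N,k,\kappa,\lambda$ and a failure probability $\zeta\in(0,1)$. Put
$$Q=\frac{2M\kappa}{\lambda\zeta},\qquad \varepsilon=Q^{-C_0}.$$
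We write $X\lesssim Y$, or $X=O^*(Y)$, if $\|X\|\le Q^{C}Y$ for a constant $C$ depending only on $k$. These constants never depend on $C_0$. We choose $C_0=C_0(k)$ last, large enough for the finitely many requirements of the form $Q^C\sqrt\varepsilon\le\frac12$ below.

### A. Moment Estimation and Dimension Reduction

For a multi-index $\gamma$ with $|\gamma|\le 2d$, let $m_\gamma=L^{-1}\sum_n(As[n])^\gamma$. Let $\mathrm{He}_\gamma(y;v)=e^{-v\nabla^2/2}y^\gamma$ be the Hermite polynomial with variance parameter $v$. Let $\hat v$ be the least eigenvalue of the sample covariance of the pixels, and set
$$\hat m_\gamma=\frac1L\sum_n\mathrm{He}_\gamma(y[n];\hat v).\tag{3}$$

**Proposition 1.** *Assume (A1) and (A2), and suppose that $\delta_0:=(\sigma+\sigma^{2d})/\sqrt L+\omega\le1$. With probability at least $1-\zeta/2$,*
$$\delta:=\max_{|\gamma|\le2d}|\hat m_\gamma-m_\gamma|\lesssim\delta_0 .$$

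The proof is in Appendix A. The remaining steps use only the numbers $\hat m_\gamma$. In Propositions 2–6 we assume (A1)–(A4) and $\delta\le\varepsilon^{16}$.

Let $c$ be the estimated mean. Let $C\in\mathbb R^{M\times(N-1)}$ hold orthonormal leading eigenvectors of the estimated covariance, as in the affine set fitting used in [1]. Define
$$\Phi(x)=\begin{bmatrix}C^T(x-c)\\1\end{bmatrix},\qquad \beta_i=\Phi(a_i),\qquad B=[\beta_1\cdots\beta_N].$$
By (A1), $\Phi(As[n])=Bs[n]$. Define a symmetric operator $G$ on $\mathsf S^d$ by
$$\langle f,Gf\rangle=\frac1L\sum_nf(Bs[n])^2 .$$
Its entries are linear combinations of the $m_\gamma$, with coefficients determined by $C$ and $c$. Replacing $m_\gamma$ by $\hat m_\gamma$ gives a symmetric operator $\hat G$.

**Proposition 2.** *We have $\|B\|,\|B^{-1}\|\lesssim1$, $\ \|A-[C\ c]B\|\lesssim\delta$, and $\|\hat G-G\|\lesssim\delta$.*

*Proof:* Given $v\in\mathbb R^N$ and $i$, choose a populated $F\ni i$. Applying (2) to $(\sum_{l\in F}v_ls_l)(\sum_{l\in F}s_l)^k$ gives
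$$\frac1L\sum_n(v^Ts[n])^2\ge\lambda v_i^2.$$
For $v\perp\mathbf 1$, apply this to $v-(v^T\bar s)\mathbf 1$, where $\bar s$ is the mean abundance. It shows that $v^Ts[n]$ has empirical variance at least $\lambda\|v\|^2/N$.

Hence the noiseless covariance has range $A(\mathbf 1^\perp)$, and its nonzero eigenvalues are $\gtrsim1$. By eigenspace perturbation, $CC^T$ is within $O^*(\delta)$ of the projector onto that range. Therefore
$$[C\ c]\beta_i=CC^T(a_i-c)+c=a_i+O^*(\delta).$$
Together with (A2), this bounds $B^{-1}$. The other two bounds hold because $\Phi$ has coefficients $O^*(1)$. ∎

### B. Hyperplane Representation of Sparsity

Let $h_1,\dots,h_N$ be the basis dual to $\beta_1,\dots,\beta_N$. Then $\langle h_i,Bs\rangle=s_i$, so $h_i$ is the equation of the $i$th hyperplane of the endmember simplex. Put $V_F=\operatorname{span}\{\beta_i:i\in F\}$.

Let $\Pi$ project onto the span of the eigenvectors of $\hat G$ with eigenvalue at least $\varepsilon^8$, and let $\Pi^\perp$ be the complementary projector. There need not be a spectral gap at this threshold, so $\Pi$ itself may be unstable. We use only the following two properties.

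**Proposition 3.**

*(a) For every $d$-set $I$, $\ \|\Pi h_I\|\lesssim\delta\varepsilon^{-8}\le\varepsilon^8$.*

*(b) For every populated $F$ and every $T\in\mathsf S^d(V_F)$, $\ \|\Pi^\perp T\|\lesssim\varepsilon^4\|T\|$.*

*Proof:* By (A3), $h_I(Bs[n])=0$ for all $n$, so $Gh_I=0$. Thus $\varepsilon^8\|\Pi h_I\|\le\|\hat Gh_I\|\lesssim\delta$, which is (a).

For (b), let $f=\Pi^\perp T$. Then
$$\langle f,Gf\rangle\le(\varepsilon^8+\|\hat G-G\|)\|f\|^2\lesssim\varepsilon^8\|f\|^2.$$
By (2) and Proposition 2, the restriction of $f$ to $V_F$ has norm $O^*(\varepsilon^4\|f\|)$. Hence $\|f\|^2=\langle f,T\rangle\lesssim\varepsilon^4\|f\|\|T\|$. ∎

### C. Face Estimation

Draw independent standard Gaussian vectors $g_0,\dots,g_k\in\mathbb R^N$, and put $g(t)=g_k\cos t+g_0\sin t$. The equations $\langle g_a,z\rangle=0$, $1\le a<k$, cut each $k$-dimensional space $V_F$ down to a line. As $t$ varies, the hyperplane $g(t)^\perp$ passes through these lines one at a time. To detect a passage, we use the quadratic form
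$$\Psi_t(T)=\|\Pi^\perp T\|^2+\sum_{a=1}^{k-1}\|T\cdot g_a\|^2+\|T\cdot g(t)\|^2,\qquad T\in\mathsf S^d .$$

For each $t\in\varepsilon^4\mathbb Z\cap[0,\pi]$, do the following.

1. Find a unit tensor $T$ minimizing $\Psi_t$. Discard $t$ if $\Psi_t(T)>\varepsilon^4$.
2. Let $z$ be the leading left singular vector of $T$, viewed as an $N\times N^k$ matrix.
3. Form the linear map $D:v\mapsto\Pi^\perp(z^kv)$. If its $k$ smallest singular values are at most $\varepsilon$, add the span of the corresponding right singular vectors to a list $\mathcal V$.

**Proposition 4.** *With probability at least $1-\zeta/2$, every member of $\mathcal V$ is within $O^*(\varepsilon)$ of $V_F$ for some $k$-set $F$, and every populated $F$ is represented in this way.*

The proof is in Appendix B. Pixels outside the populated faces may lengthen the list, but they cannot put a false face on it.

### D. Endmember Estimation

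**Proposition 5.** *From a list as in Proposition 4, one can compute $\hat B$ with $\|\hat B-B\|\lesssim\varepsilon$, up to column order.*

*Proof:* First suppose that the listed subspaces are exact. Suppose that the lines $\mathbb R\beta_i$, $i\in J$, have been found, where $J\ne[N]$. Start with $V=\mathbb R^N$. While $\dim V>1$, intersect $V$ with a listed subspace that lowers its dimension and keeps $V\not\subseteq V_J$.

Such a subspace exists. Indeed, $V=V_R$ for a set $R$ containing some $i\notin J$ and some $j\neq i$, and (A4) applies to this pair. After at most $k$ intersections we have a new line.

These decisions are stable. For $j\notin F$ we have $\operatorname{dist}(v,V_F)\gtrsim|\langle h_j,v\rangle|$. So the sum of the projectors onto $V_{F_1}^\perp,\dots,V_{F_q}^\perp$ has kernel $V_{F_1\cap\dots\cap F_q}$, and its other eigenvalues are $\gtrsim1$. For $q\le k$, the corresponding sum formed from $\mathcal V$ differs from it by $O^*(\varepsilon)$. Thresholding its eigenvalues at $\sqrt\varepsilon$ gives the intersection, with the correct dimension and error $O^*(\varepsilon)$.

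Similarly, the largest distance from a unit vector of $V_R$ to $V_J$ is either zero or $\gtrsim1$. The same threshold therefore decides inclusion.

Every line is computed directly from at most $k$ list members, so errors do not accumulate. Finally, choose on each line the vector whose last coordinate is one. ∎

We now refine the hyperplanes. Let $\hat h_1,\dots,\hat h_N$ be dual to the columns of $\hat B$. Solve
$$\min_{X:\ X_{jj}=0\ \forall j}\ \sum_{|I|=d}\Big\|\Pi\Big(\hat h_I+\sum_{j\in I}\hat h_{I\setminus\{j\}}\sum_iX_{ji}\hat h_i\Big)\Big\|^2 .\tag{4}$$
Replace each $\hat h_j$ by $\hat h_j+\sum_iX_{ji}\hat h_i$. Take the dual basis and scale its vectors to have last coordinate one. Call the resulting matrix $\hat B^+$.

**Proposition 6.** *If $e=\|\hat B-B\|\le\sqrt\varepsilon$, then $\|\hat B^+-B\|\lesssim e^2+\delta\varepsilon^{-8}$.*

*Proof:* Write the objective in (4) as $\|b+\mathcal LX\|^2$. For $i\ne j$, put $X^*_{ji}=\langle h_j,\hat\beta_i\rangle/\langle h_j,\hat\beta_j\rangle$. Then $\|X^*\|\lesssim e$, and the update with $X^*$ produces $h_j/\langle h_j,\hat\beta_j\rangle$ exactly. Expanding the products of these vectors and using Proposition 3(a) gives
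$$\|b+\mathcal LX^*\|\lesssim e^2+\delta\varepsilon^{-8}.$$

Next we bound $\mathcal L$ from below. Given $i\ne j$, choose a populated $F$ with $i\in F$ and $j\notin F$. Put $I=F\cup\{j\}$ and
$$f=\sum_{j'\in I}h_{I\setminus\{j'\}}\sum_lX_{j'l}h_l .$$
Since $h_j$ vanishes on $V_F$,
$$f\Big(\sum_{l\in F}s_l\beta_l\Big)=\Big(\prod_{l\in F}s_l\Big)\sum_{l\in F}X_{jl}s_l .$$
Comparing coefficients gives $X_{ji}=\frac{d!}{2}\langle f,\beta_F\beta_i\rangle$. Proposition 3(b) now yields
$$|X_{ji}|\lesssim\|\Pi f\|+\varepsilon^4\|X\|\lesssim\|\mathcal LX\|+(e+\varepsilon^4)\|X\|.$$
Summing over $i,j$ and absorbing the last term gives $\|X\|\lesssim\|\mathcal LX\|$.

The minimizer of (4) is therefore within $O^*(e^2+\delta\varepsilon^{-8})$ of $X^*$. Taking the dual basis and rescaling multiply this error by $O^*(1)$. ∎

### E. Accuracy and Complexity

**Table I. Pseudo-code of the algorithm**

| Step | Operation |
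|---|---|
| Given | The pixels, $N,k,\kappa,\lambda,\zeta$, and an iteration count $K$. |
| 1 | Compute $\hat v$, $c$, $C$ and $\hat G$. |
| 2 | Compute the spectral projector $\Pi$. |
| 3 | Build the face list $\mathcal V$ as in Section III-C. |
| 4 | Intersect faces as in Proposition 5 to obtain $\hat B$. |
| 5 | Apply the refinement (4) $K$ times. |
| Output | The columns of $[C\ c]\hat B$, projected onto the ball of radius $\kappa$. If a step is undefined, output zero. |

In operation counts, eigendecompositions and least-squares problems are treated as exact primitives of cubic cost.

**Theorem 1.** *For each $k\ge2$ there is a polynomial $P_k$ with the following property. Under (A1)–(A4), for every $\sigma\ge0$, the algorithm of Table I satisfies, with probability at least $1-\zeta$,*
$$\operatorname{err}(\hat A,A)\le P_k(Q)\left(\frac{\sigma+\sigma^{2k+2}}{\sqrt L}+\omega\right)+2^{-K}.$$
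*It is given neither $\sigma$ nor $\omega$, and it uses $O_k\big(L(M^2+N^{2k+2})\big)+(K+1)P_k(Q)$ operations.*

*Proof:* The error never exceeds $2\kappa$, so we may assume $\delta_0\le1$ and work on the event of Proposition 1. If $\delta>\varepsilon^{16}$, the error is at most $2\kappa\varepsilon^{-16}\delta$, which has the stated form.

Otherwise, outside an event of probability $\zeta/2$, Propositions 4 and 5 give an initial error $e_0\le\sqrt\varepsilon$. By Proposition 6, the successive errors satisfy
$$e_{l+1}\le e_l/2+O^*(\delta\varepsilon^{-8}),$$
and they stay below $\sqrt\varepsilon$. Hence $e_K\le2^{-K}\sqrt\varepsilon+O^*(\delta\varepsilon^{-8})$. Proposition 2 transfers this bound to $\hat A$, and $1/\varepsilon$ is polynomial in $Q$.

Since $C^TC=I$, the Laplacian commutes with the dimension reduction. Thus $\hat G$ can be accumulated from the reduced pixels in $O_k(LN^{2d})$ operations. Steps 2–5 do not involve the pixels. They use matrices of size $N^{O(k)}$ and $O(\varepsilon^{-4})$ grid points. ∎

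**Remark 1.** The bound is uniform over all abundance maps satisfying the assumptions. Spatial correlation has no effect on it, and neither does the presence of arbitrarily rare mixtures.

## IV. Performance Limits

The algorithm uses moments up to order $2k+2$, although the sparsity equations have degree only $k+1$. The next proposition shows that this doubling is unavoidable.

Define $E\in\mathbb R^{N\times N}$ by $(Es)_i=s_{i+1}-s_{i-1}$ for $i\le d$, with indices taken cyclically in $[d]$, and by $(Es)_i=0$ for $i>d$. Then $R_t=e^{tE}$ is a rotation fixing $\mathbf 1$. Put
$$A_t=R_t+\mathbf 1\mathbf 1^T,$$
padded with zero rows if $M>N$. This matrix is nonnegative and satisfies (A2) with $\kappa=N+1$. For small $t>0$, we have $\operatorname{err}(A_t,A_0)\ge t$.

**Proposition 7.** *Let $k\ge2$, and let $N=k+1$ or $N\ge2k+2$. For all small $t>0$, there are laws $\mu$ and $\mu'$ on $k$-sparse abundance vectors with the following properties.*

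1. *Both have densities bounded below, uniformly in $t$, on the faces indexed by a fixed family of $k$-sets that separates all ordered pairs as in (A4).*
2. *Their total variation distance is $O(t)$.*
3. *For $s\sim\mu$ and $s'\sim\mu'$, the vectors $A_0s$ and $A_ts'$ have the same moments up to order $2k+1$.*

The proof is in Appendix C.

**Theorem 2.** *Let $k\ge2$, and let $N=k+1$ or $N\ge2k+2$. There are positive constants $c_1,\lambda,L_0$, depending only on $N$ and $k$, with the following property. For every $\sigma>0$, every $L\ge L_0$ and every estimator, even one given $\sigma$, some instance of (A1)–(A4) with $\kappa=N+1$ and $\omega=0$ has*
$$\Pr\left\{\operatorname{err}(\hat A,A)\ge c_1\min\Big(1,\frac{\sigma+\sigma^{2k+2}}{\sqrt L}\Big)\right\}\ge\frac13 .$$

It is not enough for most of the pixels to be sparse.

**Theorem 3.** *Fix $N>k\ge2$, $\sigma>0$ and $\eta\in(0,1)$, and let $r[n]=0$. Suppose that the abundances are i.i.d. With probability $1-\eta$, they are uniform on the face indexed by a uniformly random $k$-set. With probability $\eta$, they have an unknown density between $1/2$ and $3/2$ relative to the uniform law on the whole simplex. Then there is $c_2>0$ such that, for all large $L$ and every estimator, some such model satisfying (A2) with $\kappa=N+1$ has*
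$$\Pr\{\operatorname{err}(\hat A,A)\ge c_2(\log L)^{-2N}\}\ge1/3 .$$

Both theorems are proved in Appendix D.

The same arguments apply to topic models. There the columns of $A$ are probability vectors, and the words of document $n$ are drawn independently from $As[n]$. Standard guarantees assume anchor words [20], or single-topic or Dirichlet weights [7].

**Corollary 1.** *Under (A1)–(A4), $L$ documents of $2k+2$ words each suffice to estimate $A$ with error at most $P_k(Q)/\sqrt L$, with probability at least $1-\zeta$, in polynomial time for fixed $k$. If $N=k+1$ or $N\ge2k+2$, there are two topic matrices, distinct up to column order, with weight laws as in Proposition 7, under which documents of $2k+1$ words have the same distribution.*

*Proof:* Fix a word sequence with count vector $\gamma$. The indicator that document $n$ begins with this sequence has mean $(As[n])^\gamma$. Averaging these indicators and using Chebyshev's inequality gives $\delta\lesssim L^{-1/2}$, with probability at least $1-\zeta/2$. The proof of Theorem 1 then applies with $K=\lceil\log_2L\rceil$, after enlarging $P_k$.

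For the converse, use $A_0/(N+1)$ and $A_t/(N+1)$. The probability of any sequence of $2k+1$ words is a moment of order $2k+1$. ∎

## V. Conclusions

For linearly independent endmembers and $k$-sparse abundances satisfying the separation assumption, we have shown the following.

- The endmembers can be estimated at the rate $L^{-1/2}$ at every Gaussian noise level, without pixel purity or an abundance model.
- The computation is polynomial for fixed $k$ and is stable under model error.
- For $N=k+1$ or $N\ge2k+2$, the minimax error has order $\min\{1,(\sigma+\sigma^{2k+2})/\sqrt L\}$, with the other parameters fixed as in Theorem 2.

The degree of $P_k$ grows with $k$ and has not been optimized, and the algorithm has not been tested numerically. The best dependence on $N$ remains open, as does the optimal power of $\sigma$ for $k+2\le N\le2k+1$.

## Appendix

### A. Proof of Proposition 1

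Let $\tilde m_\gamma$ be given by (3) with $\sigma^2$ in place of $\hat v$. The Hermite addition formula gives
$$\mathrm{He}_\gamma(x+\sigma w;\sigma^2)-x^\gamma=\sum_{0\ne\gamma'\le\gamma}\binom{\gamma}{\gamma'}x^{\gamma-\gamma'}\sigma^{|\gamma'|}\mathrm{He}_{\gamma'}(w;1).$$
For $x=As[n]+r[n]$, the right side has mean zero and standard deviation $O^*(\sigma+\sigma^{2d})$. Also, $|x^\gamma-(As[n])^\gamma|\lesssim\|r[n]\|$. There are at most $(M+1)^{2d}$ multi-indices. Chebyshev's inequality and a union bound give $|\tilde m_\gamma-m_\gamma|\lesssim\delta_0$ for all of them, with probability at least $1-\zeta/2$.

On this event, the sample covariance minus $\sigma^2I$ is within $O^*(\delta_0)$ of the covariance of the $As[n]$. The latter is positive semidefinite of rank at most $N-1<M$. Hence $|\hat v-\sigma^2|\lesssim\delta_0$.

Finally,
$$\mathrm{He}_\gamma(y;\hat v)=e^{-\sigma^2\nabla^2/2}\big(e^{-(\hat v-\sigma^2)\nabla^2/2}y^\gamma\big).$$
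So $\hat m_\gamma-\tilde m_\gamma$ is a linear combination of lower-order quantities $\tilde m_{\gamma'}=O^*(1)$, with coefficients $O^*(\delta_0)$. ∎

### B. Proof of Proposition 4

*Step 1: The random slice.* A standard Gaussian $q\times q$ matrix has least singular value below $u$ with probability at most $q^{3/2}u$. This follows by considering the distance from each row to the span of the others. By Proposition 2 and a union bound, with probability at least $1-\zeta/4$ we have $\|g_a\|\lesssim1$ for $1\le a<k$, and:

**(G1)** For every $(k-1)$-set $R$, the matrix $[\langle g_a,\beta_i\rangle]_{1\le a<k,\ i\in R}$ has least singular value $\gtrsim1$.

For each $k$-set $F$, let $z_F\in V_F$ be a unit vector orthogonal to $g_1,\dots,g_{k-1}$. By (G1), it is unique up to sign. Moreover, any one of its coordinates in the basis $(\beta_i)_{i\in F}$ bounds all the others up to a factor $O^*(1)$. Therefore
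$$|\langle h_i,z_F\rangle|\gtrsim1\quad(i\in F),\qquad\langle h_i,z_F\rangle=0\quad(i\notin F).\tag{5}$$

In particular, $[z_F\ z_{F'}]$ has least singular value $\gtrsim1$ whenever $F\ne F'$. Apply the Gaussian bound to all the matrices $[z_F\ z_{F'}]^T[g_k\ g_0]$. Outside a further event of probability $\zeta/4$, their least singular values are $\gtrsim1$, and $\|g_0\|,\|g_k\|\lesssim1$. Let $F(t)$ minimize $|\langle g(t),z_F\rangle|$. Then:

**(G2)** For every $t$ and every $k$-set $F'\ne F(t)$, we have $|\langle g(t),z_{F'}\rangle|\gtrsim1$.

*Step 2: A retained tensor is nearly a power of a point on a face.* Suppose that $\|T\|=1$ and $\Psi_t(T)\le\varepsilon^4$, and put $F=F(t)$. We show that
$$T=\pm z_F^d+O^*(\varepsilon^2).\tag{6}$$

The support of a monomial in $h_1,\dots,h_N$ is the set of indices appearing in it. By Proposition 3(a),
$$\langle T,h_I\rangle=\langle T,\Pi h_I\rangle+\langle\Pi^\perp T,h_I\rangle=O^*(\varepsilon^2)\qquad(|I|=d).\tag{7}$$
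Every vector satisfies $g=\sum_i\langle g,\beta_i\rangle h_i$. So for each monomial $f$ of degree $k$ and each $g\in\{g_1,\dots,g_{k-1},g(t)\}$,
$$\sum_{i=1}^N\langle g,\beta_i\rangle\langle T,fh_i\rangle=\langle T\cdot g,f\rangle=O^*(\varepsilon^2).\tag{8}$$

Take $f=h_{F'}$ for a $k$-set $F'$. By (7), the terms with $i\notin F'$ are $O^*(\varepsilon^2)$. Hence the vector
$$u_{F'}=\sum_{i\in F'}\langle T,h_{F'}h_i\rangle\beta_i\in V_{F'}$$
has inner product $O^*(\varepsilon^2)$ with each of $g_1,\dots,g_{k-1},g(t)$.

Subtract from $u_{F'}$ the multiple $b_{F'}z_{F'}$ that cancels one of its coordinates. By (G1), the remainder is $O^*(\varepsilon^2)$. By (G2), $b_{F'}=O^*(\varepsilon^2)$ unless $F'=F$. Now set
$$T'=T-\frac{b_F}{h_F(z_F)}\,z_F^d .$$
By (5), this subtraction leaves (7) unchanged, and also every $u_{F'}$ with $F'\ne F$. It removes $b_Fz_F$ from $u_F$. Thus $T'$ has inner product $O^*(\varepsilon^2)$ with every degree-$d$ monomial whose support has at least $k$ elements. It also satisfies (8) for $g_1,\dots,g_{k-1}$, since $z_F^d\cdot g_a=0$ for these vectors.

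We extend the bound to all monomials by downward induction on the support size. A degree-$d$ monomial with support $R$, where $|R|\le k-1$, has a repeated factor. It therefore equals $fh_j$, where $j\in R$ and $f$ also has support $R$.

Apply (8) to $T'$ and this $f$. The terms with $i\notin R$ have larger support, so they are $O^*(\varepsilon^2)$ by induction. By (G1), the remaining $k-1$ equations force $\langle T',fh_i\rangle=O^*(\varepsilon^2)$ for every $i\in R$.

The induction has only $k-1$ stages, so $\|T'\|\lesssim\varepsilon^2$. Since $T$ and $z_F^d$ have unit norm, (6) follows. Consequently, the vector computed by the algorithm is $z=\pm z_F+O^*(\varepsilon^2)$.

*Step 3: Every listed subspace is near a face.* Let $j\notin F$. Differentiating the form $h_Fh_j$ at $z_F$ in the direction $v$ gives
$$d\,\langle h_Fh_j,z_F^kv\rangle=h_F(z_F)\langle h_j,v\rangle .$$
By (5) and Proposition 3(a),
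$$\operatorname{dist}(v,V_F)\lesssim\max_{j\notin F}|\langle h_j,v\rangle|\lesssim\|Dv\|+\varepsilon^2\|v\|.$$
So every unit vector of a listed subspace is within $O^*(\varepsilon)$ of $V_F$. Both subspaces have dimension $k$, so their distance is $O^*(\varepsilon)$.

*Step 4: Every populated face is listed.* Let $F$ be populated. The function $\langle g(t),z_F\rangle$ has a zero in $[0,\pi]$, so it is $O^*(\varepsilon^4)$ at some grid point $t$. By (G2), $F(t)=F$ at that point.

Proposition 3(b) gives $\Psi_t(z_F^d)\lesssim\varepsilon^8$, so $t$ is retained, and Step 2 applies. For $v\in V_F$, the tensor $z_F^kv$ lies in $\mathsf S^d(V_F)$. Proposition 3(b) then gives $\|Dv\|\lesssim\varepsilon^2\|v\|$. Thus $D$ has $k$ singular values below $\varepsilon$, and a subspace near $V_F$ is listed. ∎

### C. Proof of Proposition 7

First let $N=d$. Let $\partial$ be the boundary of the unit simplex, and let $u$ be the uniform probability measure on $\partial$. Put
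$$\ell_i=s_{i+1}-s_{i-1},\qquad p=\prod_is_i,\qquad\dot p=\sum_i\ell_i\prod_{j\ne i}s_j .$$
Thus $\dot p$ is the derivative of $p(R_ts)$ at $t=0$.

*Step 1: If a form $g$ of degree $k$ satisfies $g\dot p\ge0$ on $\partial$, then $g=0$.*

By continuity and homogeneity, $g\ell_i\ge0$ on the cone $\{s\succeq0:s_i=0\}$. The form $\ell_i$ changes sign inside this cone. Hence $g$ vanishes on a relatively open part of $\{s_i=\ell_i=0\}$, so $\ell_i$ divides $g|_{s_i=0}$.

For $j\ne i$, we claim that $\ell_i\ell_j<0$ on a nonempty relatively open part of the cone $\{s\succeq0:s_i=s_j=0\}$.

- If $j=i+1$, then $\ell_i=-s_{i-1}$ and $\ell_j=s_{j+1}$ on this cone. Both variables can be positive because $d\ge3$. The case $j=i-1$ is symmetric.
- Otherwise, set $s_{i+1}=s_{j-1}=2$ and set the other free coordinates to one. Then $\ell_i=1$ and $\ell_j=-1$.

On that open part, the inequalities $g\ell_i\ge0$ and $g\ell_j\ge0$ force $g=0$. So $s_j$ also divides $g|_{s_i=0}$.

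We have found $k+1$ pairwise nonproportional linear factors of a form of degree $k$. Hence $g|_{s_i=0}=0$ for every $i$. Then $p$ divides $g$, and $\deg p=k+1$ gives $g=0$.

*Step 2: A positive density orthogonal to every $g\dot p$.* By Step 1, for each $g\ne0$ the function $g\dot p$ takes both signs on sets of positive measure. The convex function $g\mapsto\int e^{g\dot p}\,du$ therefore tends to infinity along every ray from the origin, and it attains its minimum at some $g^*$. The positive continuous function $\rho_0=e^{g^*\dot p}$ satisfies
$$\int g\dot p\,\rho_0\,du=0\qquad\text{for every form $g$ of degree $k$}.$$

*Step 3: Exact matching for small $t$.* As $t\to0$, the functions $\psi_{t,g}(s)=t^{-1}(pg)(R_ts)$ converge uniformly on $\partial$ to $g\dot p$. The map $g\mapsto g\dot p|_\partial$ is injective by Step 1. So the Gram matrix of the $\psi_{t,g}$, over a basis of forms $g$, converges to an invertible matrix.

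It follows that the $L^2(u)$ projection of $\rho_0$ onto their span tends uniformly to zero. Subtract this projection from $\rho_0$ and normalize. For small $t$, we obtain a probability density $\rho_t$, bounded above and below uniformly in $t$, with
$$\int(pg)(R_ts)\,\rho_t(s)\,du(s)=0\qquad\text{for every form $g$ of degree $k$}.\tag{9}$$

On forms $f$ of degree $2k+1$, define
$$\varphi_t(f)=\int\big(f(R_ts)-f(s)\big)\rho_t(s)\,du(s).$$
This functional has norm $O(t)$. By (9), it annihilates the multiples of $p$, which are exactly the forms vanishing on $\partial$. It thus descends to the fixed finite-dimensional space of restrictions to $\partial$. Hence $\varphi_t(f)=\int f\xi_t\,du$ for some function $\xi_t$ with $\|\xi_t\|_\infty=O(t)$. Taking $f=(\mathbf 1^Ts)^{2k+1}$ shows that $\int\xi_t\,du=0$.

Put $\mu=(\rho_t+\xi_t)u$ and $\mu'=\rho_tu$. For small $t$, these are probability laws with properties 1 and 2. By construction, $\int f\,d\mu=\int f(R_ts)\,d\mu'(s)$ for every form of degree $2k+1$. On the plane $\mathbf 1^Ts=1$, every polynomial of degree at most $2k+1$ agrees with such a form, and $A_ts=R_ts+\mathbf 1$. This proves property 3.

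*Step 4: The case $N\ge2d$.* Use the laws above on the first $d$ materials. Mix each, with weight $1/2$, with the uniform law on the $k$-material faces of the remaining $N-d$ materials. Those faces are fixed by $R_t$, so the moments still match. Each block has at least $k+1$ materials, so the $k$-subsets of the two blocks separate all ordered pairs. ∎

### D. Proofs of Theorems 2 and 3

We first derive a standard moment comparison (cf. [18], [19]). Let $x$ and $x'$ be random vectors in a common ball of radius one. Suppose that their moments agree up to order $q\ge1$, and that they can be coupled with $\mathbb E\|x-x'\|\le W$. Then the laws of $x+\sigma w$ and $x'+\sigma w$ satisfy
$$\chi^2\le e^{1/(2\sigma^2)}\,W^2\sum_{j>q}\frac{j^24^j}{j!\,\sigma^{2j}}.\tag{10}$$

To see this, translate the common mean to zero. Relative to $\phi=\mathcal N(0,\sigma^2I)$, the first law has density
$$D(y)=\mathbb E\exp\big(\langle x,y\rangle/\sigma^2-\|x\|^2/(2\sigma^2)\big),$$
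and the second has an analogous density $D'$. Jensen's inequality gives $D'\ge e^{-1/(2\sigma^2)}$. Gaussian integration gives
$$\int(D-D')^2\,d\phi=\sum_{j}\frac{\|\mathbb Ex^{\otimes j}-\mathbb Ex'^{\otimes j}\|^2}{j!\,\sigma^{2j}} .$$
The terms with $j\le q$ vanish, and each remaining norm is at most $j2^{j-1}W$. This proves (10).

We also use the two-point bound. Suppose that two models have endmember matrices at distance at least $t$, and data laws at total variation distance at most $0.1$. Then, under one of them, any given estimator has error at least $t/2$ with probability at least $0.45$.

*Proof of Theorem 2:* Let $c'$ be a small constant depending on $N$ and $k$.

For $\sigma\ge1$, put $t=c'\min(1,\sigma^{2k+2}/\sqrt L)$. Draw i.i.d. abundances from the two models of Proposition 7. Here $W=O(t)$ and $q=2k+1$. By (10), the divergence per pixel is $O(t^2\sigma^{-4k-4})=O(c'^2/L)$.

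For $\sigma<1$, put $t=c'\sigma/\sqrt L$, and use the same abundance law $\mu$ with both $A_0$ and $A_t$. Even when the abundances are revealed, the total Kullback–Leibler divergence is at most $2Lt^2/\sigma^2=2c'^2$.

In both cases, a small enough $c'$ makes the total variation distance at most $0.1$. By property 1 and Chebyshev's inequality, there are $\lambda$ and $L_0$ such that the sampled abundances satisfy (A4) with probability at least $0.9$ whenever $L\ge L_0$.

Under one of the models, the estimator therefore has error at least $t/2$, with (A4) holding, with probability at least $0.35$. Averaging over the abundances gives a fixed admissible sequence with at least this failure probability. ∎

*Proof of Theorem 3:* Let $u$ now be the uniform law on the unit simplex, and let $\mu$ be the abundance law of the theorem with density one on its fully mixed part. Put $\Lambda_t=(1-t)I+t\mathbf 1\mathbf 1^T/N$, which maps the simplex into itself.

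Markov's inequality for convex bodies [21] states that a polynomial $f$ of degree at most $q$ has gradient norm at most $4q^2\|f\|_\infty/b$ on a body of minimal width $b$. Hence $|f|\ge\|f\|_\infty/2$ on a copy of the simplex scaled by a factor of order $q^{-2}$. This gives $\|f\|_\infty=O(q^{2N-2})\|f\|_{L^1(u)}$, and therefore
$$\Big|\int\big(f(\Lambda_ts)-f(s)\big)\,d\mu\Big|=O(tq^{2N})\,\|f\|_{L^1(u)} .$$

By the Hahn–Banach theorem, this functional equals $\eta\int f\xi\,du$ for some $\xi$ with $\|\xi\|_\infty=O(tq^{2N}/\eta)$. Taking $f=1$ gives $\int\xi\,du=0$. Choose $t=c'q^{-2N}$, with $c'$ small enough that $\|\xi\|_\infty\le1/2$.

The models $(A_0,\ \mu+\eta\xi u)$ and $(A_0\Lambda_t,\ \mu)$ are both admissible. Their noiseless moments agree up to order $q$, and their endmember matrices are at distance at least $t/2$. For $q=\lceil\log L\rceil$ and fixed $\sigma$, the right side of (10) is $o(1/L)$. The two-point bound completes the proof. ∎
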